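# Trustworthy Monte Carlo without Low-Degree Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Monte Carlo estimate computed by an untrusted party can be verified in about the square root of its running time, provided that the estimator has a small arithmetic circuit of low degree. Rejection samplers, sequential importance samplers, and Markov chains are not known to have such circuits in general. We give a proof system that needs no bound on degree or depth. Suppose that an estimate takes $N$ samples, each produced in $s\le N$ steps by a straight-line program with $N^{O(1/(\log\log N)^5)}$ bits of memory. Our verifier sends one random message, receives one reply, and checks it in time $sN^{2/3+o(1)}$. The prover runs in time $sN^{1+o(1)}$, and soundness is unconditional. For $s=N^{o(1)}$, the best previous verifier exponent was $3/4$. Our gain comes from a new use of the random message, which delegated Monte Carlo already includes. The same one-round protocol verifies the number of satisfying assignments of any polynomial-size Boolean circuit with $n$ inputs in time $2^{2n/3+o(n)}$.

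## 1 Introduction

Which Monte Carlo computations can be checked faster than they can be repeated? Consider a random variable $W$ whose *critical ratio* $\mathbb E[W^2]/\mathbb E[W]^2$ is at most $R$. An average of $N=O(R\epsilon^{-2})$ samples is likely to be within relative error $\epsilon$ of the mean. In counting problems $R$ is often exponential in the instance size, so one would like to hand the sampling to a powerful *prover* and merely check the result.

Harviainen, Kaski, and Koivisto [10] showed how to do this in one round. The *verifier* sends a seed that determines the samples, and the prover returns their sum together with an algebraic proof in the style of Williams [15]. Verification takes about the square root of the total work. However, the cost grows with the degree of an arithmetic circuit for $W$, and a sampler that makes a long sequence of dependent choices may have exponential degree. They asked whether the method can reach rejection sampling, sequential importance sampling, and Markov chain Monte Carlo.

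Two other lines of work bear on this question. Proofs of proximity treat the sampler as a black box, and verify the mean of a *bounded* variable with about $1/\epsilon$ evaluations [14, 1, 6]. Black-box methods also certify lower bounds on the probability of a rare event [2]. They cannot certify upper bounds with such savings, because the prover may conceal the rare samples.

The second line looks inside the computation. Interactive proofs handle broad classes of computations, but use more rounds [7, 13]. Recently, Williams and Xi [16] gave non-interactive proofs for all computations with superpolynomial time $T$ and space $T^{o(1)}$. Their verifier takes time $T^{3/4+o(1)}$ and their prover $T^{49/48+o(1)}$. Applied after the verifier has sent the seed, this gives the best one-round bound for general estimators that we know of.

In this paper we lower the exponent to $2/3$, with an almost linear-time prover. The main result, Theorem 1, concerns the exact sum of the outputs of a program over $N=2^n$ inputs. If the program has $s\le N^2$ instructions and $2^{O(n/\log^5 n)}$ one-bit registers, the verifier time is $sN^{2/3+o(1)}$. Theorem 9 derives a verifiable approximation scheme from it. Unlike the protocol of Williams and Xi, ours needs a first message even for deterministic computations, and it does not speed up a single long computation. The first difference costs nothing in the setting of [10], where that message is sent anyway.

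The proof has three parts.

1. The prover hashes the intermediate states of the $N$ runs into about $N^{2/3}$ buckets and reports histograms. Because the verifier randomizes the hash, it knows the squared norm of each true histogram in advance, up to a small error. One inner product then shows that a claimed histogram is wrong in only a small fraction of its entries.
2. Sparse errors in a suitable family of consistent histograms must all come from one small set of signed "phantom" states.
3. A phantom can be traced back through the program to the start, where the verifier knows the histograms exactly.

Several ingredients are borrowed. The plan of using spot checks to make errors sparse, and checksums to exclude sparse errors, appears in [13, 16]. Our histogram test combines the squared-distance statistic of distribution testing [3] with block-sum proofs [8]. The second part resembles sparse recovery from expander sketches [4]. The third follows the layer-by-layer reduction of claims in [7], with the condensers of [9] in place of random challenges. To our knowledge, the histogram test (Lemma 3), the local-to-global statement for sketches (Lemma 6), and the resulting bounds are new.

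Section 2 states the main theorem and gives the histogram test. Sections 3 and 4 carry out the other two parts. Section 5 returns to Monte Carlo estimators, and Section 6 lists open problems.

Throughout, $N=2^n$ and $L=\lceil\log_2 n\rceil$. We write $\hat O(f)$ for $f\cdot2^{O(n/\log n)}$. We assume that $n$ is large, since otherwise the verifier can do the computation itself. For a map $\psi$ and an integer-valued function $e$ on a finite set, the *image* of $e$ is $(\psi_*e)(y)=\sum_{x:\psi(x)=y}e(x)$. Note that $\psi_*e\neq0$ if some point of $\operatorname{supp}e$ shares its $\psi$-value with no other point of $\operatorname{supp}e$.

## 2 Proving and verifying with histograms

### 2.1 Batch counting

**Definition 1.** A *program* on inputs $x\in\{0,1\}^n$ has $w$ one-bit registers $Y[\cdot]$, initially zero, and a list of $s$ instructions of the form
$$Y[a_3]\leftarrow f(Y[a_1],Y[a_2],x_i),$$
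where $f$ is any Boolean function of three bits. The *batch counting* problem asks, for each register, the number of inputs on which its final value is $1$.

Every Boolean circuit is such a program, with one register per gate.

**Definition 2.** In a *one-round protocol*, the verifier sends uniformly random bits and the prover replies. The verifier then uses fresh random bits to output either an answer or "untrusted". The verifier time includes reading the reply.

**Theorem 1.** *Batch counting for programs with $s\le N^2$ instructions and $w=2^{O(n/\log^5n)}$ registers has a one-round protocol with verifier time $\hat O(sN^{2/3})$ and prover time $\hat O(sN)$. For every program, with probability at least $0.99$ over the first message, both of the following hold:*

- *the honest reply always leads to the correct counts;*
- *every reply leads to incorrect counts with probability at most $1/20$.*

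The proof occupies the rest of this section and the next two.

### 2.2 Testing a histogram

Put
$$z=2^{\lceil n/3\rceil},\qquad p=N/z\le z^2,\qquad K=n^5z^2 .$$
Write an input as $x=(u,j)$, where $u\in[z]$ stands for its first $\lceil n/3\rceil$ bits and $j\in[p]$ for the others. The inputs with a given $j$ form *block* $j$.

Let $\Gamma=\mathbb F_2^\rho$ with $2z^2\le|\Gamma|\le N$; Lemma 5 will fix $\rho$. The verifier draws uniformly random functions $g_1:[z]\to\Gamma$ and $g_2:[p]\to\Gamma$. They define the *mask* $g(u,j)=g_1(u)+g_2(j)$.

A *table* is specified by two functions of $x$, fixed before the mask is drawn: an offset $a(x)\in\Gamma$ and a *tag* $c(x)$. Its histogram $H$ counts how often each value of
$$h(x)=\big(g(x)+a(x),\,c(x)\big)$$
occurs. Let $H_j$ be the histogram of block $j$, and let $H_B=\sum_{j\in B}H_j$. For a function $F(\xi,c)$, let $F^\circ$ be obtained by subtracting, for each tag $c$, the average over $\xi\in\Gamma$. This is an orthogonal projection, so $\langle F^\circ,F'^\circ\rangle=\langle F^\circ,F'\rangle$. All norms are Euclidean.

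The following procedure handles up to $N^3$ tables at once. If any check fails, the verifier outputs "untrusted".

### Algorithm H

**H1** Send $g_1$ and $g_2$.

**H2** For each table, receive a claimed histogram $\tilde H$ with entries in $\{0,\dots,N\}$. For each table and block, receive tag counts $\tilde N_{j,c}\in\{0,\dots,z\}$ and a *score* $\tilde\lambda_j$, which is a multiple of $1/|\Gamma|$ with $|\tilde\lambda_j|\le n^3z$.

**H3** For each table, check that $\sum_j\tilde N_{j,c}=\sum_\xi\tilde H(\xi,c)$ for every tag $c$, and that
$$\sum_j\tilde\lambda_j=\|\tilde H^\circ\|^2\ge N-n^4z^2 .$$

**H4** Draw $3z$ blocks independently and uniformly. For each drawn block $j$ and each table, compute $H_j$. Check the tag counts of the block, and check that $\tilde\lambda_j=\langle\tilde H^\circ,H_j\rangle$.

The analysis rests on three properties of a typical mask.

**Lemma 2.** *With probability $1-o(1)$ over the mask, every table satisfies:*

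*(a) $\big|\|H^\circ\|^2-N\big|\le n^4z^2$;*

*(b) $|\langle H^\circ,H_j\rangle|\le n^3z$ for every block $j$;*

*(c) $\|H_B\|^2\le3n^2z^2$ for every set $B$ of at most $z$ blocks.*

*Proof.* We exclude $N^{O(1)}$ events, each of probability $N^{-\omega(1)}$. An ordered pair of inputs $(u,j),(u',j')$ is a *collision* if their $h$-values agree. It is *diagonal* if $u=u'$.

First fix $j$, $j'$ (possibly equal) and $\zeta\in\Gamma$. Consider the ordered pairs $u\ne u'$ with
$$g_1(u)+a(u,j)+g_1(u')+a(u',j')=\zeta .$$
If there are $2n^2$ of them, they form a graph with at least $n^2$ edges, which contains a forest with $n$ edges. The equations on a fixed forest are independent. So this event has probability at most $\binom{z^2}{n}|\Gamma|^{-n}\le1/n!$. We may therefore fix $g_1$ so that

(i) whatever $g_2$ is, any two blocks have at most $2n^2$ non-diagonal collisions.

For fixed $u$, the $p$ values $g(u,j)+a(u,j)$ are independent and uniform. A given value occurs $n$ times with probability at most $\binom pn|\Gamma|^{-n}\le1/n!$. Hence, outside the excluded events,

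(ii) for each $u$, every value of $h(u,\cdot)$ occurs fewer than $n$ times.

Now (c) follows. The blocks in $B$ have at most $z^2n$ diagonal collisions and at most $z^2\cdot2n^2$ others.

For $j\ne j'$ put $A_{jj'}=\langle H_j^\circ,H_{j'}^\circ\rangle$. This is the number of collisions between the two blocks minus its expectation, where the expectation can be taken over either $g_2(j)$ or $g_2(j')$.

Fix $j$ and a hypothetical value of $g_2(j)$, and let $J$ be $\{j':j'<j\}$ or $\{j':j'>j\}$. The numbers of non-diagonal collisions of block $j$ with the blocks in $J$ are independent. They lie in $[0,2n^2]$, and their total mean is at most $pz^2/|\Gamma|\le z^2$. By Bernstein's inequality, their sum is within $n^2z$ of its mean except with probability $2e^{-n^2/5}$. The number of diagonal collisions is at most $nz$ by (ii), and its mean is at most $z$. Thus, outside the excluded events,
$$\Big|\sum_{j'\in J}A_{jj'}\Big|\le2n^2z\quad\text{for all }j,\text{ both sets }J,\text{ and all values of }g_2(j).\tag{1}$$
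By (i), we also have $z-1\le\|H_j^\circ\|^2\le z+2n^2$. Together these give (b).

For (a), write
$$\|H^\circ\|^2=\sum_j\|H_j^\circ\|^2+2\sum_jX_j,\qquad X_j=\sum_{j'<j}A_{jj'} .$$
The first sum is within $2n^2z^2$ of $N$. Whether (1) holds for a given $j$ and $J=\{j':j'<j\}$ is determined by $g_2(1),\dots,g_2(j-1)$. Replace $X_j$ by zero if it does not hold. The resulting variables are martingale differences bounded by $2n^2z$. By Azuma's inequality, their sum has absolute value at most $2n^3z^2$ except with probability $2e^{-n^2/2}$. Outside the excluded events no replacement occurs, and (a) follows. $\square$

Call a mask *good* if it has these properties.

**Lemma 3.** *For a good mask, the honest reply always passes Algorithm H. Any reply that passes with probability greater than $1/20$ satisfies $|\operatorname{supp}(\tilde H-H)|\le K$ in every table.*

*Proof.* The first claim follows from (a) and (b).

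For the second, let $B$ be the set of blocks that would fail H4. If $|B|>z$, the reply passes with probability at most $(1-1/z)^{3z}<1/20$. So $|B|\le z$.

Fix a table and put $F=\tilde H-(H-H_B)$. The scores outside $B$ are correct, so
$$\begin{aligned}
\|F^\circ\|^2&=\|\tilde H^\circ\|^2-2\sum_{j\notin B}\tilde\lambda_j+\|H^\circ-H_B^\circ\|^2\\
&=\|H^\circ\|^2-\|\tilde H^\circ\|^2+2\sum_{j\in B}\big(\tilde\lambda_j-\langle H^\circ,H_j\rangle\big)+\|H_B^\circ\|^2\\
&\le2n^4z^2+4n^3z^2+3n^2z^2\le3n^4z^2 .
\end{aligned}$$

For each tag $c$ we have $\sum_\xi F(\xi,c)=\sum_{j\in B}\tilde N_{j,c}\in[0,z^2]$. The averages subtracted from $F$ therefore lie in $[0,1/2]$. As $F$ is integer-valued, each of its nonzero entries contributes at least $1/4$ to $\|F^\circ\|^2$. So $F$ has at most $12n^4z^2$ nonzero entries. Finally, $\tilde H-H=F-H_B$, and $H_B$ has at most $z^2$ nonzero entries. $\square$

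## 3 Explaining sparse errors

Lemma 3 leaves up to $K$ wrong entries in each table, while a single wrong sample may ruin an estimate. We now choose the tables so that the remaining errors have a common explanation.

### 3.1 Lossless condensers

A family of maps $(F_y)$ is *$(S,\eta)$-lossless* if every set $X$ of at most $S$ points satisfies $\mathbb E_y|F_y(X)|\ge(1-\eta)|X|$ for a uniform *seed* $y$. In that case, the expected number of points of $X$ that collide with another point is at most $2\eta|X|$. The property persists if the points carry an extra coordinate that the maps leave unchanged: apply it to each value of that coordinate.

**Theorem 4** (Guruswami, Umans, and Vadhan [9, Theorem 3.3]). *Let $Q$ and $h$ be powers of two, and let $E$ be an irreducible polynomial of degree $d$ over $\mathbb F_Q$. Identify $\mathbb F_Q^d$ with the polynomials of degree less than $d$. Then the maps*
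$$F_y(f)=\big((f^{h^i}\bmod E)(y)\big)_{i=0}^{b-1}\in\mathbb F_Q^{\,b},\qquad y\in\mathbb F_Q,$$
*are $(h^b,\,dbh/Q)$-lossless.*

These maps are $\mathbb F_2$-linear, as observed by Cheraghchi [5]. For the same reason, they are $\mathbb F_h$-linear when $\mathbb F_h$ is a subfield of $\mathbb F_Q$.

Put $\ell=\lceil n/L\rceil$, $\Sigma=\mathbb F_2^\ell$, and $\eta=n^{-4}$.

**Lemma 5.** *For some $\rho=2n/3+O(n/L)$ with $2^\rho\ge4K$, one can construct in time $\hat O(1)$ a family of $D=2^{O(L^2)}$ linear maps $G_y:\Sigma\to\Gamma=\mathbb F_2^\rho$ such that the maps $(\xi,v)\mapsto\xi+G_yv$ are $(4K,\eta)$-lossless.*

*Proof.* Apply Theorem 4 with $h=2^{L^2}$, $Q=D=2^{L^2+7L}$, and $b=\lceil\log_2(4K)/L^2\rceil$. Put $\rho_0=b\log_2D$, $\rho=\rho_0+\log_2D$, and $d=\rho+\ell$. Restricting to binary coefficients gives linear maps $F_y:\mathbb F_2^{\rho+\ell}\to\mathbb F_2^{\rho_0}$ that are $(4K,\eta)$-lossless.

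Choose $\ell$ linear forms one at a time. Each new form must, for every $y$, lie outside the span of the previous forms and the rows of $F_y$. These spans have total size at most $D2^{\rho_0+\ell-1}<2^{\rho+\ell}$, so such a form exists. It can be found bit by bit, using linear algebra to count the forbidden completions in each span.

Extend the chosen forms $v$ to a coordinate system $(\xi,v)$. No nontrivial combination of the chosen forms vanishes on $\ker F_y$, so $v$ maps $\ker F_y$ onto $\Sigma$. Choose a linear $G_y$ with $(G_yv,v)\in\ker F_y$ for all $v$. Every collision under $(\xi,v)\mapsto\xi+G_yv$ is then a collision under $F_y$. $\square$

### 3.2 Consistent sketches

Consider points $(\xi,v)\in\Gamma\times\Sigma^k$, where $2\le k\le n$. We call $v_1,\dots,v_k$ the *slots*. For seeds $\sigma\in[D]^k$ and a set $I$ of at most two slots, define
$$\pi_{\sigma,I}(\xi,v)=\Big(\xi+\sum_{i\notin I}G_{\sigma_i}v_i,\ (v_i)_{i\in I}\Big).$$
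To *hide* a slot $i\in I$ is to add $G_{\sigma_i}v_i$ to the first coordinate and then delete $v_i$. We omit $I$ from the notation when it is empty.

**Definition 3.** A family $e=(e_{\sigma,I})$ of integer-valued functions on the sets $\Gamma\times\Sigma^I$ is *consistent* if

- $e_{\sigma,I}$ does not depend on the seeds of the slots in $I$, and
- $e_{\sigma,I\setminus\{i\}}$ is the image of $e_{\sigma,I}$ under hiding $i$.

Its *size* is $\max_{\sigma,I}|\operatorname{supp}e_{\sigma,I}|$. The *sketch* of a function $\nu:\Gamma\times\Sigma^k\to\mathbb Z$ is the consistent family of its images under all $\pi_{\sigma,I}$.

**Lemma 6.** *(a) If $|\operatorname{supp}\nu|\le4K$ and $(\pi_\sigma)_*\nu=0$ for all $\sigma$, then $\nu=0$.*

*(b) Every consistent family of size at most $K$ is the sketch of a function $\nu$ with $|\operatorname{supp}\nu|\le2K$.*

*Proof.* For (a), suppose that $\nu\ne0$ and hide the slots one at a time. The support never grows. Each time, some seed leaves a point without a collision, so the image stays nonzero.

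For (b), let $e$ have size $S$ with $1\le S\le K$. We find a function on at most $S$ points whose sketch, subtracted from $e$, leaves a family of size at most $S/2$. Repeating this proves the claim.

*Step 1: random seeds give almost the largest support.* Start from a member of $e$ with support of size $S$ and hide its visible slots with the best seeds. This gives $\sigma^0$ with $|\operatorname{supp}e_{\sigma^0}|\ge(1-4\eta)S$.

For $j=1,\dots,k$, obtain $\sigma^j$ from $\sigma^{j-1}$ by redrawing the $j$th seed uniformly. Revealing slot $j$ cannot shrink the support. Hiding it again with the new seed loses at most $2\eta S$ points in expectation. With $\eta'=(2k+4)\eta$, we get
$$\mathbb E|\operatorname{supp}e_{\sigma^j}|\ge(1-\eta')S\qquad(0\le j\le k).\tag{2}$$
Here $\sigma^k$ is uniform on $[D]^k$. This step applies to any consistent family of size at most $4K$.

*Step 2: reading off points.* A point of $\Gamma\times\Sigma^I$ lies *above* $\zeta\in\Gamma$ if hiding the slots in $I$ takes it to $\zeta$. Each $\zeta\in\operatorname{supp}e_\sigma$ has at least one point of $\operatorname{supp}e_{\sigma,I}$ above it. Hence, for each $I$,
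$$\text{at most }S-|\operatorname{supp}e_\sigma|\text{ of these }\zeta\text{ have more than one.}\tag{3}$$

Call a triple $(\xi,v,c)$, with $c$ a nonzero integer, *exposed at $\sigma$* if the following holds for every slot $i$: the only point of $\operatorname{supp}e_{\sigma,\{i\}}$ above $\pi_\sigma(\xi,v)$ is $\pi_{\sigma,\{i\}}(\xi,v)$, and its value is $c$. Then $e_\sigma$ has value $c$ at $\pi_\sigma(\xi,v)$.

This element of $\Gamma$ determines $v$, hence $\xi$, and also $c$. So distinct exposed triples occupy distinct elements of $\Gamma$. Conversely, every $\zeta\in\operatorname{supp}e_\sigma$ with just one point above it in each $\operatorname{supp}e_{\sigma,\{i\}}$ yields an exposed triple.

Let $X$ be the set of triples exposed at $\sigma^0$. By (3),
$$(1-4(k+1)\eta)S\le|X|\le S .$$

*Step 3: most triples stay exposed.* Put $\sigma=\sigma^{j-1}$ and $\sigma'=\sigma^j$. For $i\ne j$, let $P_i$ be the support of $e_{\sigma,\{i,j\}}=e_{\sigma',\{i,j\}}$. Let $P_i'$ be the set obtained from $P_i$ by hiding $i$.

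Take a triple $(\xi,v,c)$ exposed at $\sigma$, and suppose that for every $i\ne j$:

1. only one point of $P_i$ lies above $\pi_\sigma(\xi,v)$;
2. the image of that point in $P_i'$ collides with no other point of $P_i'$ when $j$ is hidden with the new seed.

By condition 1 and exposure in slots $i$ and $j$, the point is $\pi_{\sigma,\{i,j\}}(\xi,v)$ and has value $c$. Condition 1 also shows that no other point of $P_i$ has the same image in $P_i'$. By condition 2, it is then the only point of $P_i$ above $\pi_{\sigma'}(\xi,v)$ with respect to $\sigma'$. Hiding $j$, or hiding $i$, now verifies exposure at $\sigma'$ in slot $i$, or in slot $j$. So the triple is exposed at $\sigma'$.

For each $i$, the expected number of exposed triples that violate condition 1 is at most $\eta'S$, by (2) and (3). Among the others, the expected number that violate condition 2 is at most $2\eta S$. Let $Z$ be the number of triples of $X$ that are exposed at $\sigma^k$. Summing over $i$ and $j$ gives
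$$\mathbb E[S-Z]=O(k^3\eta)S=O(S/n).$$

*Step 4: subtraction.* Let $\nu_1$ have value $c$ at $(\xi,v)$ for each $(\xi,v,c)\in X$, and be zero elsewhere. Subtract its sketch from $e$. The result $e'$ is consistent, has some size $S'\le2S$, and does not depend on the redrawn seeds.

Each triple of $X$ exposed at $\sigma^k$ cancels one entry of $e_{\sigma^k}$. Hence $|\operatorname{supp}e'_{\sigma^k}|\le2(S-Z)$. Applying Step 1 to $e'$ gives
$$(1-\eta')S'\le\mathbb E|\operatorname{supp}e'_{\sigma^k}|=O(S/n),$$
so $S'\le S/2$. $\square$

### 3.3 Views and links

A *view* is a function $V$ from $\{0,1\}^n$ to bit strings of a fixed length $O(n^2/L^4)$. A view is *initial* if it is given explicitly as an $\mathbb F_2$-linear function of $x$. A *link* is an identity $V'=\Psi\circ V$ between two views, where $\Psi$ is an explicit map of the form
$$\Psi(v)=\Lambda v+f(\Lambda'v)\,v_0 .\tag{4}$$
Here $\Lambda$ and $\Lambda'$ are $\mathbb F_2$-linear, $\Lambda'$ has four output bits, $f$ is Boolean, and $v_0$ is a fixed vector.

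**Proposition 7.** *Suppose that $M\le N^{5/2}$ views and links are given, and that all the views can be evaluated on one input in time $\hat O(M)$. There is a one-round protocol, with verifier time $\hat O(MN^{2/3})$ and prover time $\hat O(MN)$, that reports for each bit of each view the number of inputs on which it equals $1$.*

*For a good mask, the honest reply always passes and gives the true counts. If any reply passes with probability greater than $1/20$, then there are integer-valued functions $\nu_V$ on bit strings, each with support of size at most $2K$, such that:*

*(i) $\nu_{V'}=\Psi_*\nu_V$ for every link;*

*(ii) $\nu_V=0$ for every initial view;*

*(iii) the error in the reported count of bit $i$ of $V$ is $\sum_{v:v_i=1}\nu_V(v)$.*

*Proof.* Store each view, padded with zeros, in $k=O(n/L^3)$ slots. Reserve an input area, an equally large output area, and one control slot.

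A map (4) is carried out by $O(k^2)$ operations, each of which reads and changes at most two slots:

1. Clear all padding.
2. Add the contribution of each input slot to each output slot and to the control slot.
3. Use the control slot to add $f(\Lambda'v)v_0$ to each output slot.
4. Move the output to the input area and clear the rest.

Include all the intermediate slot contents as further views.

For every view $V$ and all $\sigma$ and $I$, form the table $h(x)=\pi_{\sigma,I}(g(x),V(x))$. Run Algorithm H on these tables, and make three further deterministic checks.

- The claimed histograms of each view must form a consistent family.
- Suppose that an operation $\psi$ on a set $J$ of at most two slots turns $V$ into $V'$. For each $\sigma$ there is an explicit map $\chi$ with $\pi_\sigma\circ\psi=\chi\circ\pi_{\sigma,J}$. Require $\tilde H_{V',\sigma}=\chi_*\tilde H_{V,\sigma,J}$.
- For each initial view and each $\sigma$, require $\tilde H_{V,\sigma}=H_{V,\sigma}$.

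The verifier can compute the last histogram itself. For an initial view, $h(u,j)$ is a function of $u$ plus a function of $j$. Its histogram is a convolution on $\Gamma$, which the Walsh–Hadamard transform computes in time $\hat O(N^{2/3})$.

The count of a bit is read from a table in which its slot is visible.

Since $D^k=2^{O(n/L)}$, there are $\hat O(M)\le N^3$ tables. Each has $\hat O(N^{2/3})$ entries and block summaries, and H4 evaluates the views on $3z^2$ inputs. This gives the verifier time. The prover makes one pass over all inputs for the histograms and another for the scores.

Now suppose that the mask is good and a reply passes with probability greater than $1/20$. By Lemma 3, the errors $\tilde H-H$ of each view form a consistent family of size at most $K$. By Lemma 6(b), they are the sketch of some $\mu_V$ with support of size at most $2K$.

For a two-slot operation $\psi$, the second check shows that $\mu_{V'}-\psi_*\mu_V$ has zero image under every $\pi_\sigma$. It is therefore zero, by Lemma 6(a). In the same way, the third check gives $\mu_V=0$ for initial views.

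Let $\nu_V$ be the image of $\mu_V$ after deleting the coordinate in $\Gamma$ and the padding. Every link begins by clearing the padding, so (i) follows. Statements (ii) and (iii) are immediate. $\square$

## 4 Programs with many registers

Proposition 7 already proves Theorem 1 for programs with $O(n^2/L^4)$ registers: use the input and the whole memory as a view. For larger memories we use linear fingerprints. Intermediate views lead from one fingerprint to the next, one address bit at a time.

### 4.1 Folding

Put $q=2^{L^4}$, $b=\lceil n/L^4\rceil$, and $r=2b$. Apply Theorem 4 with $Q=q^2$, $h=q$, and $d=2b$. This gives $(2^n,2b^2/q)$-lossless maps
$$\mathbb F_q^r\times\mathbb F_q^r\to\mathbb F_q^r,\qquad(v_0,v_1)\mapsto A_{y,0}v_0+A_{y,1}v_1,$$
where the $A_{y,i}$ are $r\times r$ matrices over $\mathbb F_q$ and there are $q^2$ seeds. For a pair of $r\times(r+3)$ matrices, define
$$\operatorname{fold}_y(M_0,M_1)=A_{y,0}M_0+A_{y,1}M_1 .$$

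**Lemma 8.** *Let $\nu\ne0$ be an integer-valued function on such pairs, with $|\operatorname{supp}\nu|\le2K$. Then $(\operatorname{fold}_y)_*\nu\ne0$ for some $y$.*

*Proof.* Let $X=\operatorname{supp}\nu$, and note that $|X|\le2^n$. Fix a column position. List the distinct pairs of columns that occur there in order of decreasing frequency in $X$. Call a listed pair *spoiled* if it has the same image as an earlier one.

Among the first $i$ listed pairs, the expected number of spoiled ones is at most $(2b^2/q)i$. By summation by parts, the expected total frequency of the spoiled pairs is at most $(2b^2/q)|X|$.

Since $(r+3)\cdot2b^2/q<1/2$, some seed leaves more than half of the elements of $X$ without a spoiled column. These elements have distinct images. Thus $|\operatorname{fold}_y(X)|>|X|/2$, and some image has exactly one preimage in $X$. $\square$

### 4.2 Fingerprints

Round the number of registers up to $w=2^m$, where $1\le m=O(n/L^5)$. For a word $\tau$ of $i$ seeds and a string $\alpha$ of $i$ bits, put
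$$\phi(\tau,\alpha)=A_{\tau_i,\alpha_i}\cdots A_{\tau_1,\alpha_1}\mathbf e_1\in\mathbb F_q^r,$$
where $\mathbf e_1$ is the first unit vector.

A *fingerprint of stage $i$*, for $0\le i\le m$, is specified by

- a direction, forward or backward, in which addresses are read;
- a word $\tau$ of $i$ seeds and a word $\omega$ of $m-i$ seeds;
- three *marks* $\beta^1,\beta^2,\beta^3\in\{0,1\}^{m-i}$.

Write $\overleftarrow\beta$ for the reversal of $\beta$, and define
$$\theta(\beta)=\big(\phi(\omega,\overleftarrow\beta),\,[\![\beta=\beta^1]\!],\,[\![\beta=\beta^2]\!],\,[\![\beta=\beta^3]\!]\big)\in\mathbb F_q^{r+3},$$
where $[\![\cdot]\!]$ is the indicator of a condition. With addresses read in the chosen direction, the value of the fingerprint on a memory $Y$ is the matrix
$$\Phi(Y)=\sum_{\alpha\in\{0,1\}^i}\ \sum_{\beta\in\{0,1\}^{m-i}}Y[\alpha\beta]\;\phi(\tau,\alpha)\,\theta(\beta)^{\mathsf T}.$$
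We need three identities.

*Opening.* Let $i<m$. Define $\theta'$ like $\theta$, after deleting the last seed of $\omega$ and the first bit of each mark. For $c\in\{0,1\}$ we have $\theta(c\beta')=B_c\theta'(\beta')$. Here $B_c$ is block diagonal, with blocks $A_{\omega_{m-i},c}$ and the three indicators that a mark begins with $c$. The *opened* fingerprint is the pair
$$M_c=\sum_{\alpha,\beta'}Y[\alpha c\beta']\;\phi(\tau,\alpha)\,\theta'(\beta')^{\mathsf T}\qquad(c=0,1).$$
It determines the fingerprint linearly:
$$\Phi(Y)=M_0B_0^{\mathsf T}+M_1B_1^{\mathsf T}.\tag{5}$$

*Advancing.* Since $A_{y,c}\,\phi(\tau,\alpha)=\phi(\tau y,\alpha c)$, for every seed $y$,
$$\operatorname{fold}_y(M_0,M_1)\text{ is the value on }Y\text{ of a fingerprint of stage }i+1.\tag{6}$$

*Executing an instruction.* At stage $m$, the vector $\theta$ is constant, and
$$\Phi(Y)=F(Y)\,\theta^{\mathsf T},\qquad F(Y)=\sum_\alpha Y[\alpha]\,\phi(\tau,\alpha).$$
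Suppose that the instruction $Y[a_3]\leftarrow f(Y[a_1],Y[a_2],x_j)$ turns $Y$ into $Y^+$. Then
$$F(Y^+)=F(Y)+\big(Y[a_3]+f(Y[a_1],Y[a_2],x_j)\big)\,\phi(\tau,a_3).\tag{7}$$
Take the fingerprint of stage $0$ that has the opposite direction, has $\omega=\tau$, and marks the registers $a_1,a_2,a_3$. The first row of its value on $Y$ is $(F(Y),Y[a_1],Y[a_2],Y[a_3])$. By (7), this value and $x$ determine $\Phi(Y^+)$ through a map of the form (4).

### 4.3 Proof of Theorem 1

Let $Y_t(x)$ be the memory after $t$ instructions on input $x$. For every $0\le t\le s$ and every fingerprint, opened or not, introduce the view that consists of $x$ and the value of the fingerprint on $Y_t(x)$. Its length is at most $n+2r(r+3)L^4=O(n^2/L^4)$.

Introduce all the links given by (5), (6), and (7); each leaves $x$ unchanged. The views at time $0$ are initial, because $Y_0=0$.

There are $2^{O(mL^4)}=2^{O(n/L)}$ fingerprints, and each can be evaluated in time $w\,n^{O(1)}$. So Proposition 7 applies with $M=\hat O(s)$ and gives the stated running times. The count of a register is read from a stage-$0$ view at time $s$ that marks it.

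By Lemma 2, the mask is good with probability at least $0.99$. The honest reply then gives the correct counts. Consider any reply that passes with probability greater than $1/20$, and let $\nu_V$ be the functions from Proposition 7. We show by induction on $t$ that they all vanish.

For $t=0$ this is (ii). Suppose that it holds at time $t-1$. Each stage-$m$ view at time $t$ is linked by (7) to a stage-$0$ view at time $t-1$, so its function vanishes.

Now descend through the stages at time $t$. Suppose that the functions of the unopened views of stage $i+1$ vanish, and let $V$ be an opened view of stage $i$. By (6), every fold of $\nu_V$ is zero. Applying Lemma 8 separately to each value of the coordinate $x$ gives $\nu_V=0$. By (5), the function of the corresponding unopened view vanishes too.

This completes the induction. By (iii), all the reported counts are correct. $\square$

### 4.4 Example: Model counting for Boolean circuits

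Let $C$ be a Boolean circuit with $n$ inputs, $2^{O(n/\log^5n)}$ gates, and any depth. Theorem 1 verifies its number of satisfying assignments in one round, with verifier time $2^{2n/3+o(n)}$ and prover time $2^{n+o(n)}$.

The exponents of Williams and Xi are $3/4$ and $49/48$, for $2^{o(n)}$ gates and with no first message [16, Corollary 1.1]. The verifier exponent $1/2$ of Williams [15] applies to circuits of depth $o(n)$.

## 5 Verifiable Monte Carlo integration

### 5.1 Verifiable approximation schemes

A *sampler* is a program whose input bits are independent and uniform; it may read up to $s$ of them. Designated registers hold its output $W$ as a two's complement fixed-point number.

**Theorem 9.** *Let $0<\epsilon<1$ and $0<\delta\le1/2$. Let $W$ have nonzero mean and critical ratio at most a known bound $R$, and let $N=2^n$ be the least power of two with $N\ge8R\epsilon^{-2}$. Suppose that $W$ has a sampler with $s\le N$ instructions and $2^{O(n/\log^5n)}$ registers. Then there is a one-round protocol with*
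$$\text{verifier time }\ s\,(R\epsilon^{-2})^{2/3+o(1)}\log\delta^{-1},\qquad\text{prover time }\ s\,(R\epsilon^{-2})^{1+o(1)}\log\delta^{-1}.$$
*With the honest prover, the verifier outputs a number within relative error $\epsilon$ of $\mathbb E[W]$ with probability at least $1-\delta$. With any prover, it outputs a number outside that range with probability at most $\delta$.*

*Proof.* As in [10], we use pairwise independent samples. The verifier draws a uniform binary matrix $A$ and a uniform binary vector $v$. Sample $x\in\{0,1\}^n$ uses the random bits $Ax+v$. By Chebyshev's inequality, the average of the $N$ samples is accurate with probability at least $7/8$.

Each bit of $Ax+v$ can be computed when needed, with $O(n)$ instructions and $O(1)$ extra registers. This gives a program on input $x$ of length $O(sn)\le N^2$. The sum of its outputs is a fixed linear combination of its register counts. Apply Theorem 1 with a mask drawn independently of $(A,v)$ and sent in the same message.

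Run $J=O(\log\delta^{-1})$ independent copies in parallel. If at least $0.9J$ copies accept, output the median of the accepted averages. Otherwise output "untrusted".

Call a copy *unlucky* if its true average is inaccurate or its mask is not good. These events are independent, and each has probability at most $0.135$. By Hoeffding's inequality, except with probability $\delta/2$, at most $0.2J$ copies are unlucky and at most $0.1J$ masks are not good. This proves the claim for the honest prover.

For any other prover, fix the first message and the reply. The final checks of the copies are independent. Each copy that is not unlucky accepts an inaccurate average with probability at most $1/20$. Except with probability $\delta/2$, this happens in at most $0.1J$ copies. Then at most $0.3J$ accepted averages are inaccurate, so any median that is output is accurate. $\square$

**Remark 1.** This guarantee differs slightly from the definition of a verifiable randomized approximation scheme in [10]. We bound the probability of an inaccurate output, and do not require the verifier to notice harmless deviations from the honest reply.

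**Remark 2.** The dependence on $R$ is tied to Section 4.4. For a circuit $C$ with $n$ inputs and a uniform $x$, the variable $W=1+2^nC(x)$ has critical ratio at most $2^n+1$. Its mean is $1$ if $C$ is unsatisfiable, and at least $2$ otherwise. Any improvement of the exponent of $R$ in Theorem 9 would thus give faster one-round proofs of circuit unsatisfiability.

### 5.2 Example: Rejection sampling and sequential importance sampling

Consider any estimator that produces a sample in time polynomial in the instance size $d$. Such a sampler can be unrolled into a circuit of size $d^{O(1)}$. If $N\ge2^{\log^2d}$, the hypotheses of Theorem 9 hold and $s=N^{o(1)}$. For constant $\delta$, an estimate with total work $T=sN$ is then verified in time $T^{2/3+o(1)}$.

This covers sequential importance sampling with arbitrary polynomial-time proposals. It also covers rejection samplers, such as those used for the permanent [11]. There $W$ indicates acceptance, and a known lower bound $P$ on the acceptance probability allows $R=1/P$. In each case, the certified quantity is the mean of the estimator as implemented in finite precision.

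### 5.3 Example: Estimators that run Markov chains

Suppose that each sample runs a Markov chain for $t$ steps, as in restarted Markov chain Monte Carlo or annealed importance sampling [12]. Suppose also that one step takes $c$ instructions, that $tc\le N$, and that the memory satisfies the bound of Theorem 9. Registers are reused from step to step, so the verifier time is $tc\,N^{2/3+o(1)}$ for constant $\delta$.

When $c=N^{o(1)}$, this is below $(tcN)^{3/4}$ for chain lengths $t\le N^{1/3-\Omega(1)}$. The protocol checks the computation; it does not check that the chain has mixed.

## 6 Concluding remarks

We showed that the verifier's random message can do more than select the samples. It makes a quadratic statistic of the prover's work predictable. For samplers of moderate length and memory, this suffices to verify $N$ samples exactly at the cost of $N^{2/3+o(1)}$ samples, whatever the degree of the sampler.

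The exponent $2/3$ comes from the histogram test alone. Sections 3 and 4 use tables only a factor $N^{o(1)}$ larger than the number of errors that the test leaves. A better test is therefore a natural route toward the square root known for low-degree circuits.

Two extensions remain open. One is to dispense with the first message for deterministic computations. The other is to reach the exponent $2/3$ for a single long Markov chain. There the prover would supply checkpoints after seeing the mask, so Lemma 2 would no longer apply.

Our bounds are asymptotic, and the hidden factor $2^{O(n/\log n)}$ is far too large for practice. The prover's two passes can be distributed over the samples, but the protocol only detects faulty workers. It would be useful to correct their errors as well, as the algebraic method of [10] does.
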